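\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage[margin=2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\Hm}{H_{\min}}
\newcommand{\SEm}{\mathrm{SE}_{\min}}
\newcommand{\eps}{\varepsilon}

\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\begin{document}
\title{The Minimum Entropy of a Closure Operator of Given Rank and Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A closure operator of any given rank at least two can have entropy arbitrarily close to $1$, but the known examples have factorially many elements. We ask whether a rank comparable to the number of elements forces a large entropy. We first prove that the minimum entropy of a closure operator of rank $r \ge 2$ on $n$ elements is $1 + (1+o(1))(r-1)/n$ as $r/n \to 0$. In particular, for any fixed $H>1$, a closure operator of entropy at most $H$ can have rank linear in $n$. We then prove that for any fixed $\rho<1$, a closure operator of rank $\lfloor \rho n \rfloor$ can have entropy $O(\log^4 n)$. Both results also hold for the Shannon entropy.
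\end{abstract}

AMS 2020 Subject classification: 94A17, 06A15, 05B35, 05D40.

\section{Introduction}

The closure solvability problem \cite{Gad13} is a common generalisation of network coding solvability and of the search for ideal secret sharing schemes. It compares two parameters of a closure operator. The rank is the least number of elements which generate all the others, while the entropy measures how much information the elements can jointly hold when every set has to determine its closure. The entropy is at most the rank, and between them lies the Shannon entropy, which is the value of a linear program \cite{Gad14}. The same parameters control the size of database joins under functional dependencies \cite{ANS16} and of set systems with restricted intersections \cite{KT26}.

For the closure operator of a digraph, the rank is a good estimate of the entropy $H$. Indeed, $H$ is at least the fractional cycle packing number, so a theorem of Seymour \cite{Sey95} bounds the rank by $O(H \log H \log\log H)$. General closure operators behave differently. Gadouleau \cite{Gad14} proved that every rational number in $(1,r]$ is the entropy of a closure operator of rank $r$ (see \cite{Fra86} for an earlier realisation of all rational exponents by set systems). His examples are very large, however: for entropy $1+\eta$ with $\eta \le 1/2$, they have at least $\lceil (r-1)/(2\eta) \rceil !$ elements. This suggests our question: \emph{if a positive proportion of the elements is needed to generate all of them, must the entropy be large?}

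The closest other work is by Kupavskii and Terekhov \cite{KT26}. They prove that rank $r$ on $n$ elements forces entropy at least $n/(n-r+1)$, and they give an example of rank $3$ on $10$ elements with entropy at most $19/10$. They also introduce the minimum Shannon entropy for given $n$ and $r$, and conjecture that it tends to $1$ when $r$ is fixed and $n$ grows \cite[Conjecture 11.8]{KT26}. This qualitative statement can already be read off the proof in \cite{Gad14}, which only uses submodularity, but the rate obtained in that way is no better than about $\log\log n/\log n$. We know of no earlier example with bounded entropy whose rank is even a fixed positive power of $n$.

We answer the question in the negative. We prove that the minimum entropy and the minimum Shannon entropy of a closure operator of rank $r \ge 2$ on $n$ elements are both
$$
	1 + (1+o(1))\,\frac{r-1}{n} \qquad \mbox{as } r/n \to 0.
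$$
Thus the lower bound of \cite{KT26} gives the correct excess over $1$, leading constant included, throughout the range $r = o(n)$. It follows that an entropy as close to $1$ as we like is compatible with a rank linear in $n$. The constant of proportionality is small, so we also consider ranks up to $\rho n$ for an arbitrary fixed $\rho<1$, and show that the entropy can still be $O(\log^4 n)$. We do not determine whether it can be bounded when $\rho$ is close to $1$. Both constructions are probabilistic.

Section \ref{sec:preliminaries} recalls the definitions and the lower bound. Section \ref{sec:compression} shows how to move a closure operator onto a smaller set while controlling its rank and entropy. The asymptotic formula is proved in Section \ref{sec:one}, and the bound for high ranks in Section \ref{sec:high}.

\section{Preliminaries} \label{sec:preliminaries}

\subsection{Closure operators and rules}

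All ground sets are finite, singletons are identified with their elements, and logarithms are natural unless a base is shown. A \emph{closure operator} on $V$ is an extensive, isotone and idempotent map $\cl : 2^V \to 2^V$. It is determined by its closed sets, which may be any family of subsets containing $V$ and stable under intersection. A set $X$ \emph{spans} if $\cl(X) = V$, and the \emph{rank} is the least size of a spanning set.

We usually specify a closure operator by \emph{rules} $X \to Y$. A set is closed if, whenever it contains the premise $X$ of a rule, it also contains the conclusion $Y$. The closure of a set is then obtained by applying rules one at a time, in any order, for as long as possible.

\subsection{Entropy and Shannon entropy}

Let $\cl$ have rank $r$ and let $A$ be an alphabet with $|A| \ge 2$. A \emph{coding function} assigns to each $v \in V$ a partition $f_v$ of $A^r$ into at most $|A|$ parts, in such a way that $f_X = f_{\cl(X)}$ for all $X$. Here $f_X$ is the common refinement of the $f_v$, $v \in X$. The \emph{entropy} $H(\cl)$ is the supremum, over all alphabets and coding functions, of the entropy of $f_V$ in base $|A|$ under the uniform distribution.

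A \emph{polymatroid} is an increasing submodular function $h : 2^V \to \mathbb{R}$ with $h(\emptyset) = 0$. We write $h(Y|X) := h(X \cup Y) - h(X)$; this quantity can only decrease when $X$ grows. We call $h$ \emph{compatible} with $\cl$ if $h(\cl(X)) = h(X)$ for all $X$, or equivalently if $h(Y|X) = 0$ for every defining rule $X \to Y$. In that case $h(\cdot|Z)$ is also a compatible polymatroid for every $Z$.

A \emph{Shannon function} is a compatible polymatroid with $h(v) \le 1$ for all $v$, and the \emph{Shannon entropy} $\SE(\cl)$ is the maximum of $h(V)$ over Shannon functions. We have $H(\cl) \le \SE(\cl) \le r$ \cite{Gad14}. By scaling, every compatible polymatroid satisfies
\begin{equation} \label{eq:scaling}
	h(V) \le \SE(\cl) \max_{v \in V} h(v).
\end{equation}

\subsection{Minimum entropy}

\begin{definition}
For $2 \le r \le n$, let $\Hm(n,r)$ and $\SEm(n,r)$ be the minimum of $H(\cl)$ and of $\SE(\cl)$, respectively, over all closure operators of rank $r$ on $n$ elements.
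\end{definition}

\begin{lemma} \label{lem:monotone}
If $\cl$ has at most $n$ elements and rank at least $r$, then $\SEm(n,r) \le \SE(\cl)$.
\end{lemma}

\begin{proof}
Add new elements until there are $n$. Let $B$ consist of the new elements and of all but $r$ elements of a smallest spanning set of $\cl$. Adding the rule $\emptyset \to B$ gives an operator of rank exactly $r$. Each of its Shannon functions restricts to a Shannon function for $\cl$ with the same total value.
\end{proof}

The next bound is due to Kupavskii and Terekhov \cite[Section 7]{KT26}. We include a proof in terms of coding functions.

\begin{proposition} \label{prop:lower}
For $2 \le r \le n$, we have $\Hm(n,r) \ge \frac{n}{n-r+1} = 1 + \frac{r-1}{n-r+1}$.
\end{proposition}

\begin{proof}
Let $b = \binom{n-1}{r-1}$ and $A = \{0,1\}^b$. Since $\binom{n}{r-1} = \frac{bn}{n-r+1} \le br$, we can assign a different bit $x_S$ of $A^r$ to each $S \subseteq V$ of size $r-1$. Let $f_v$ be the partition according to the bits $x_S$ with $v \notin \cl(S)$; there are at most $b$ of them. Then $f_X$ is the partition according to the bits $x_S$ with $X \not\subseteq \cl(S)$, so $f_X = f_{\cl(X)}$. No $S$ spans, hence $f_V$ involves all $\binom{n}{r-1}$ bits.
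\end{proof}

\section{Compressing closure operators} \label{sec:compression}

Both of our constructions first produce a closure operator on a set $W$ which is too large. We then represent the elements of $W$ by random subsets of a smaller set, in the manner of superimposed codes \cite{KS64}. Elements are also represented by subsets in the foldings of \cite{KT26}, where this serves to transfer lower bounds on the entropy.

\subsection{The compressed operator}

Let $\cl$ be a closure operator on $W$ and let $\phi : W \to 2^V$. For $Z \subseteq W$ and $S \subseteq V$, write
$$
	\phi(Z) := \bigcup_{z \in Z} \phi(z), \qquad S^* := \{z \in W : \phi(z) \subseteq S\}.
$$

\begin{definition}
The \emph{compression} $\cl^\phi$ is the closure operator on $V$ whose closed sets are $V$ and the sets $S$ such that $S^*$ is a closed set of $\cl$ other than $W$.
\end{definition}

This family is stable under intersection, because $(S_1 \cap S_2)^* = S_1^* \cap S_2^*$.

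\begin{lemma} \label{lem:pullback}
If $h$ is a Shannon function for $\cl^\phi$, then $g(Z) := h(\phi(Z))$ is a polymatroid compatible with $\cl$. Moreover, $g(z) \le |\phi(z)|$ for all $z \in W$, and $g(W) = h(V)$.
\end{lemma}

\begin{proof}
Submodularity follows from $\phi(Z \cap Z') \subseteq \phi(Z) \cap \phi(Z')$. Let $S = \cl^\phi(\phi(Z))$. The set $S^*$ is closed and contains $Z$, so $\phi(\cl(Z)) \subseteq S$ and $g(\cl(Z)) \le h(S) = g(Z)$. If $Z = W$, then $S^* = W$, which forces $S = V$. The other claims are immediate.
\end{proof}

The rank may drop under compression, since the image of an element can be covered by the images of others. The following lemma lists these accidents in order.

\begin{lemma} \label{lem:greedy}
Suppose that $X$ spans $\cl^\phi$ and let $Z_0 \subseteq X^*$. There are $u_1, \dots, u_m \in W$ such that the sets $Z_i := Z_0 \cup \{u_1,\dots,u_i\}$ satisfy $\cl(Z_m) = W$ and, for all $0 \le i<m$,
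$$
	u_{i+1} \notin \cl(Z_i), \qquad \phi(\cl(Z_i) \cup u_{i+1}) \subseteq X \cup \phi(\cl(Z_i) \setminus Z_i).
$$
\end{lemma}

\begin{proof}
Given $Z_i$, let $S_i = X \cup \phi(\cl(Z_i))$. If $\cl(Z_i) \ne W$, then $S_i^* \ne \cl(Z_i)$, for otherwise $S_i$ would be a proper closed set containing $X$. We can therefore choose $u_{i+1} \in S_i^* \setminus \cl(Z_i)$, and continue until $W$ is reached.

It remains to show that $S_i = X \cup \phi(\cl(Z_i) \setminus Z_i)$. This holds for $i=0$ since $\phi(Z_0) \subseteq X$. It passes from $i$ to $i+1$ because $\phi(Z_{i+1}) \subseteq S_i$ and $\cl(Z_i) \setminus Z_i \subseteq \cl(Z_{i+1}) \setminus Z_{i+1}$.
\end{proof}

\subsection{Random compression}

We now keep a part $E$ of the ground set and compress the rest. The weight of a set always means the sum of the weights of its elements.

\begin{proposition} \label{prop:compression}
Let $\cl$ be a closure operator on a disjoint union $W = E \cup U$. Let $Q \ge r \ge 2$, $0 < \sigma \le Q$ and $\theta \ge 1$, and let $w : U \to [1,Q]$ be a weight function. Suppose that
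\begin{enumerate}
	\item \label{it:tame} whenever $X \subseteq E$, $|X| \le r-1$, $Y \subseteq U$ and $w(Y) \le \sigma$, we have $\cl(X \cup Y) \ne W$ and $w(\cl(X \cup Y) \cap U) \le Q$;
	\item \label{it:count} $\sum_{u \in U} e^{-\theta w(u)} \le Q$.
\end{enumerate}
Let $P$ be a set of $\lceil 1900\, \theta Q^3/\sigma^2 \rceil$ new elements. Then there is $\phi : W \to 2^{E \cup P}$, with $\phi(v) = \{v\}$ for all $v \in E$, such that $\cl^\phi$ has rank at least $r$.
\end{proposition}

\begin{proof}
For $u \in U$, let $\phi(u)$ be the set of outcomes of $s(u) := \lceil 8\theta Q w(u)/\sigma \rceil$ uniform draws from $P$, all draws being independent. We claim that with positive probability,
\begin{equation} \label{eq:collisions}
	s(R) - |\phi(R)| < 4\theta Q \qquad \mbox{for all } R \subseteq U \mbox{ with } w(R) \le 2Q.
\end{equation}
Such a set has $s(R) \le 32\theta Q^2/\sigma$. Given the previous draws for $R$, each draw repeats one of them with probability at most $s(R)/|P|$. With $k = \lceil 4\theta Q \rceil$, the probability of at least $k$ repetitions is therefore at most
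$$
	\binom{s(R)}{k} \left( \frac{s(R)}{|P|} \right)^k \le \left( \frac{e\, s(R)^2}{k|P|} \right)^k \le \left( \frac{256\, e}{1900} \right)^k \le e^{-4\theta Q}.
$$
The number of sets $R$ is at most $e^{2\theta Q} \prod_u (1 + e^{-\theta w(u)}) \le e^{3\theta Q}$, which proves the claim.

Fix $\phi$ satisfying \eqref{eq:collisions}, and suppose that a set $X$ of size at most $r-1$ spans $\cl^\phi$. Apply Lemma \ref{lem:greedy} with $Z_0 = X \cap E$. Every element of $E$ lying in $X \cup \phi(\cl(Z_i))$ belongs to $\cl(Z_i)$, so all the $u_i$ are in $U$. By Property \ref{it:tame}, their total weight exceeds $\sigma$. Let $i$ be least such that $Y = \{u_1, \dots, u_{i+1}\}$ has weight more than $\sigma$, and let $R = (\cl(Z_i) \cap U) \cup u_{i+1}$. Then $w(R) \le 2Q$ and $Y \subseteq R$, while $\phi(R) \subseteq X \cup \phi(R \setminus Y)$. Hence
$$
	s(R) - |\phi(R)| \ge s(Y) - |X| > 8\theta Q - r \ge 4\theta Q,
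$$
contrary to \eqref{eq:collisions}.
\end{proof}

\section{Entropy close to one} \label{sec:one}

\begin{theorem} \label{th:main}
For every $\eps>0$ there is $\rho_0>0$ such that, whenever $2 \le r \le \rho_0 n$,
$$
	1 + \frac{r-1}{n-r+1} \le \Hm(n,r) \le \SEm(n,r) \le 1 + (1+\eps)\,\frac{r-1}{n}.
$$
\end{theorem}

Only the last inequality remains to be proved. The construction has two components. The first is a forest with almost $n$ roots. Its deepest vertices span and are hard to generate, yet the total entropy is controlled by the increase in entropy between any two consecutive levels. The second is a collection of about $r-1$ gates, which make one such increase small without allowing $r-1$ elements to generate much of the forest.

\subsection{The forest}

Consider $N$ disjoint rooted trees with levels $0, \dots, T$, where $T \ge 5$ and every vertex outside level $T$ has four children. Level $t$ of the forest is denoted $l_t$, so that $|l_t| = 4^t N$. As in \cite{Gad14}, $p(v)$ is the parent of $v$, $c(v)$ is its set of children, and $a(X)$ is the set of ancestors of vertices of $X$, including $X$ itself.

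Let $\Delta = 4^5$. For each $t \le T-5$, partition $l_{t+5}$ into \emph{blocks} $b(v)$ of size $\Delta$, indexed by $v \in l_t$. On any set $W$ containing the forest, we consider the rules
\begin{itemize}
	\item[(F1)] $v \to p(v)$, for every vertex $v$ which is not a root;
	\item[(F2)] $c(v) \to b(v)$, for every $v \in l_t$ with $t \le T-5$;
	\item[(F3)] $v \to W$, for every $v \in l_t$ with $t \ge T-3$.
\end{itemize}
In \cite{Gad14}, the children of any vertex span, which forces every non-leaf to have at least $r$ children. Here they only generate a few vertices five levels deeper. The submodular inequality used in \cite{Gad14} then makes the increments of entropy decay geometrically along a subsequence of levels.

\begin{lemma} \label{lem:decay}
Let $g$ be a polymatroid on $W$ compatible with {\rm (F1)--(F3)}, and let $m_t$ be the average of $g(v)$ over $l_t$. Then for $0 \le t<T$, we have $d_t := m_{t+1} - m_t \ge 0$ and
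$$
	g(W) \le m_t + 16\, d_t.
$$
\end{lemma}

\begin{proof}
Rule (F1) gives $d_t \ge 0$. We use downward induction on $t$. If $t \ge T-4$, then $g(W) = m_{t+1}$ by (F3). Let $t \le T-5$. For $v \in l_t$ and $u \in b(v)$,
$$
	g(u) \le g(c(v)) \le g(v) + \sum_{x \in c(v)} g(x|v) = g(v) + \sum_{x \in c(v)} (g(x) - g(v)).
$$
Averaging yields $m_{t+5} \le m_t + 4d_t$, that is, $d_{t+1} + \dots + d_{t+4} \le 3d_t$. Some $k \in \{t+1, \dots, t+4\}$ thus has $d_k \le \frac34 d_t$, and
$$
	g(W) \le m_k + 16\, d_k \le (m_t + 4d_t) + 12\, d_t.
$$
\end{proof}

Let $\lambda := (5/4)^{1/5}$ and give each vertex of $l_t$ the weight $w(v) := \lambda^t$.

\begin{lemma} \label{lem:forest}
There are absolute constants $\xi>0$ and $G \ge 1$ with the following property. For all $N$ and $T$, the blocks can be chosen so that every set $Y$ of vertices with $w(Y) \le \xi N$ has a closure under {\rm (F1)} and {\rm (F2)} of weight at most $G\, w(Y)$.
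\end{lemma}

\begin{proof}
Fix an integer $\Lambda$ with $\Delta \lambda^{-\Lambda} \le 1/4$. For $0 \le k \le T$, let $I_k$ be the union of the levels $l_t$ with $k-5 \le t < k+\Lambda$ and $0 \le t \le T-5$. The blocks indexed by $I_k$ lie on levels at least $k$. We first choose the blocks so that
\begin{equation} \label{eq:expansion}
	|a(b(J)) \cap l_k| \ge (\Delta-2)|J| \qquad \mbox{for all } k \mbox{ and all } J \subseteq I_k \mbox{ with } |J| \le 5\xi N,
\end{equation}
where $b(J)$ is the union of the blocks indexed by $J$.

This is the usual counting argument for expanders \cite{HLW06}. Let $\Gamma = e\, 4^{\Lambda+1} 2^\Delta \Delta^2$ and $\xi = 1/(20\Gamma)$. Define the blocks by independent uniformly random bijections $l_t \times \{1,\dots,\Delta\} \to l_{t+5}$. Fix $J \subseteq I_k$ of size $1 \le j \le 5\xi N$, and expose the $\Delta j \le N/2$ vertices of $b(J)$ in turn. A vertex drawn from $l_t$ shares its ancestor in $l_k$ with an earlier vertex with conditional probability at most
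$$
	\frac{\Delta j\, 4^{t-k}}{|l_t| - \Delta j} \le \frac{2\Delta j}{|l_k|}.
$$
If $J$ violates \eqref{eq:expansion}, this happens more than $2j$ times, an event of probability at most $2^{\Delta j}(2\Delta j/|l_k|)^{2j}$. There are at most $(e\, 4^\Lambda |l_k|/j)^j$ choices for $J$. The probability that \eqref{eq:expansion} fails is therefore at most
$$
	\sum_{k \ge 0} \ \sum_{1 \le j \le 5\xi N} \left( \frac{\Gamma j}{4^k N} \right)^j \le \frac43 \sum_{j \ge 1} 4^{-j} < 1.
$$

Now let $w(Y) \le \xi N$. The empty set is closed, so we may assume $w(Y) \ge 1$. Starting from $a(Y)$, apply (F2) at one new vertex at a time, adding all ancestors after each application. If $J$ is the set of vertices used so far, the current set is $F = a(Y \cup b(J))$. We claim that
\begin{equation} \label{eq:firing}
	|J| \le 5\xi N \quad \mbox{implies} \quad w(J) \le 4w(Y).
\end{equation}

For $k \in \mathbb{Z}$, let $j_k$ and $y_k$ be the numbers of vertices of $J$ and of $Y$ on levels at least $k$. For $0 \le k \le T$, the vertices of $F$ on levels at least $k$ form a forest rooted in $l_k$. Its leaves belong to $Y \cup b(J)$, so there are at most $y_k + \Delta|J \cap I_k| + \Delta j_{k+\Lambda}$ of them. By \eqref{eq:expansion}, it has at least $(\Delta-2)|J \cap I_k|$ roots. At least $j_k$ of its vertices have four children, so its leaves outnumber its roots by at least $3j_k$. As $|J \cap I_k| \le j_{k-5}$, we obtain
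$$
	3j_k \le y_k + 2j_{k-5} + \Delta j_{k+\Lambda}.
$$
This inequality is trivial for $k>T$, and for $k<0$ it follows from the case $k=0$. Multiply it by $\lambda^k$ and sum over $k \in \mathbb{Z}$. Since $\sum_k \lambda^k j_k = \frac{\lambda}{\lambda-1} w(J)$, and likewise for $Y$, we get
$$
	3w(J) \le w(Y) + (2\lambda^5 + \Delta\lambda^{-\Lambda})\, w(J) \le w(Y) + \tfrac{11}{4}\, w(J),
$$
which proves \eqref{eq:firing}.

The conclusion of \eqref{eq:firing} gives $|J|+1 \le 5w(Y) \le 5\xi N$, so its hypothesis still holds after the next application of (F2). Hence $w(J) \le 4w(Y)$ throughout, and the final set satisfies
$$
	w(F) \le \frac{\lambda}{\lambda-1} \left( w(Y) + \Delta\lambda^5 w(J) \right) \le \frac{\lambda(1+5\Delta)}{\lambda-1}\, w(Y).
$$
\end{proof}

\subsection{Gates}

A gate divides the entropy of one element into many conditional entropies, each with a short condition. Dividing entropy along a long chain is also the mechanism behind Csirmaz's bound for secret sharing \cite{Csi97}.

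\begin{definition}
The \emph{gate} of depth $d$ has an element $y_\alpha$ for each binary word $\alpha$ of length at most $d$, and an element $z_\alpha$ for each binary word of length less than $d$. Its rules are $\{y_\alpha, z_\alpha\} \to \{y_{\alpha 0}, y_{\alpha 1}\}$, and its \emph{head} is $y_\emptyset$. The \emph{keys} of the gate are the sets defined by
$$
	K_\emptyset := \emptyset, \qquad K_{\alpha 0} := K_\alpha \cup \{z_\alpha\}, \qquad K_{\alpha 1} := K_\alpha \cup \{z_\alpha, y_{\alpha 0}\}.
$$
\end{definition}

\begin{lemma} \label{lem:gate}
The gate of depth $d$ has the following properties.
\begin{enumerate}
	\item \label{it:share} Every compatible polymatroid $g$ satisfies $\sum_{|\alpha| = d} g(y_\alpha | K_\alpha) \le g(y_\emptyset)$.
	\item \label{it:block} Every nonempty set $I$ of words of length $d$ contains a word $\beta$ with $y_\beta \notin \cl(\bigcup_{\alpha \in I} K_\alpha)$.
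	\item \label{it:size} Every key has at most $2d$ elements, and $|\cl(X)| \le 3|X|$ for all $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property \ref{it:share} follows by iterating
$$
	g(y_\alpha | K_\alpha) \ge g(y_\alpha | K_{\alpha 0}) \ge g(\{y_{\alpha 0}, y_{\alpha 1}\} | K_{\alpha 0}) = g(y_{\alpha 0} | K_{\alpha 0}) + g(y_{\alpha 1} | K_{\alpha 1}).
$$
For Property \ref{it:block}, let $\beta$ be the lexicographically last word of $I$. The complement of $\{y_\pi : \pi \mbox{ a prefix of } \beta\}$ is closed. It contains $K_\alpha$ for each $\alpha \in I$: if $y_{\pi 0} \in K_\alpha$, then $\alpha$ begins with $\pi 1$, so $\beta$ does not begin with $\pi 0$. Finally, the bound on keys is clear, and each rule adds at most two elements and requires its own $z_\alpha$, which no rule produces.
\end{proof}

Each gate will be shared by a set of roots, chosen as follows.

\begin{lemma} \label{lem:partitions}
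Let $1 \le M \le N$ be integers and let $0<\sigma \le M$. There is a list of $\omega \le 1 + \frac{8M}{\sigma} \log \frac{eN}{\sigma}$ partitions of $l_0$, with $M$ parts in total, each of size at most $4\omega N/M$, such that any set of more than $\sigma$ roots meets at least $M-\sigma$ of the $M$ parts.
\end{lemma}

\begin{proof}
Let $\omega = \min\{M,\, 1 + \lfloor \frac{8M}{\sigma} \log \frac{eN}{\sigma} \rfloor\}$. If $\omega = M$, take $M$ copies of the partition with one part. Otherwise, write $M = M_1 + \dots + M_\omega$ with the $M_i$ as equal as possible. Independently for each $i$, partition $l_0$ uniformly at random into $M_i$ labelled parts of sizes as equal as possible. All sizes lie between $\omega N/(4M)$ and $4\omega N/M$.

Let $k = \lfloor \sigma \rfloor + 1$. Fix $k$ roots and $k$ parts, of which $k_i$ are in the $i$-th partition. These roots avoid these parts with probability at most $\prod_i \exp(-k k_i \omega/(4M)) = \exp(-k^2\omega/(4M))$. This is less than $(eN/\sigma)^{-2k}$, while there are at most $(eN/\sigma)^{2k}$ choices of roots and parts.
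\end{proof}

\subsection{The construction}

Fix $0<\eps<1/4$. In this subsection, implied constants depend only on $\eps$. Let $r \ge 2$, assume that $N/r$ is sufficiently large in terms of $\eps$, and write $\ell = \log(N/r)$. Let
$$
	L := \lceil 16/\eps \rceil, \qquad B := G\,(1 + (4\lambda)^L), \qquad \sigma := \frac{\eps(r-1)}{B+2}, \qquad M := \lfloor (1+\eps)(r-1) \rfloor.
$$
Take the partitions of Lemma \ref{lem:partitions} and let $d := \lceil \log_2(4\omega N/M) \rceil$. Both $\omega$ and $d$ are $O(\ell)$. Let $T$ be the least integer with $T \ge L+4$ and $\lambda^{T-3} > 19\, r\omega d$.

The set $W$ consists of the forest, with blocks as in Lemma \ref{lem:forest}, and of $M$ disjoint gates of depth $d$, one for each part. Within each part, give the roots distinct words of length $d$. If the root $v$ has the word $\alpha$ in its part of the $i$-th partition, let $y(v,i)$ and $K(v,i)$ denote $y_\alpha$ and $K_\alpha$ in the gate of that part. For $0 \le i \le \omega$, let
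$$
	R(v,i) := \{v, y(v,1), \dots, y(v,i)\}.
$$
The operator $\cl$ on $W$ is defined by (F1)--(F3), by the rules of all the gates, and by the following rules for each root $v$:
\begin{itemize}
	\item[(G1)] $R(v,i-1) \to K(v,i)$, for $1 \le i \le \omega$;
	\item[(G2)] $R(v,\omega) \to \{u \in l_L : v \in a(u)\}$.
\end{itemize}
Let $E$ consist of the $N$ roots and the $M$ heads, and let $U = W \setminus E$. Vertices of the forest keep their weights, and elements of gates have weight $1$.

\begin{lemma} \label{lem:entropy}
If $g$ is a polymatroid compatible with $\cl$ and $g(v) \le 1$ for all $v \in E$, then $g(W) \le 1 + (1+\eps)M/N$.
\end{lemma}

\begin{proof}
By (G1) and submodularity, $g(R(v,i)) - g(R(v,i-1)) \le g(y(v,i) | K(v,i))$. We sum this over all $v$ and $i$. By Lemma \ref{lem:gate}, each gate contributes at most $1$ to the right-hand side, so (G2) gives $m_L \le m_0 + M/N$. Some $t<L$ then has $d_t \le M/(LN)$, and Lemma \ref{lem:decay} yields
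$$
	g(W) \le m_L + 16\, d_t \le 1 + \left( 1 + \frac{16}{L} \right) \frac{M}{N}.
$$
\end{proof}

\begin{lemma} \label{lem:rank}
If $X \subseteq E$, $|X| \le r-1$, $Y \subseteq U$ and $w(Y) \le \sigma$, then $\cl(X \cup Y) \ne W$ and $w(\cl(X \cup Y) \cap U) \le 19\, r\omega d$.
\end{lemma}

\begin{proof}
Starting from $X \cup Y$, apply the rules other than (F3) one at a time, and let $S$ be the current set. Call a root $v$ \emph{finished} if $R(v,\omega) \subseteq S$. We prove by induction on time that at most $\sigma$ roots are finished.

Suppose that this held at all earlier times. Then (G2) has been applied for at most $\sigma$ roots. The conclusions of these applications, together with the forest vertices in $Y$, form a set $Y'$ of weight at most $(1 + (4\lambda)^L)\sigma \le r \le \xi N$. Roots occur in no premise of (F1) or (F2). Hence every forest vertex in $S \setminus X$ lies in the closure of $Y'$ under these two rules, and Lemma \ref{lem:forest} shows that
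\begin{equation} \label{eq:weight}
	\mbox{the forest vertices in } S \setminus X \mbox{ have total weight at most } B\sigma.
\end{equation}
In particular, $|S \cap l_0| \le |X \cap l_0| + B\sigma$.

Assume that more than $\sigma$ roots are finished. They meet at least $M - \sigma$ parts, and at most $|X \setminus l_0| + \sigma$ gates meet $X \cup Y$. Consider a part which contains a finished root and whose gate is disjoint from $X \cup Y$; say that it belongs to the $i$-th partition. The set $I$ of its roots $v$ with $R(v,i-1) \subseteq S$ is nonempty. All elements of its gate which lie in $S$ were obtained from the keys $K(v,i)$, $v \in I$, by the rules of that gate. By Lemma \ref{lem:gate}, some $v \in I$ has $y(v,i) \notin S$.

This root lies in $S$ and is not finished. It determines $i$, as the least index with $y(v,i) \notin S$, and hence it determines the part. Counting these roots together with one finished root, we obtain
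$$
	|S \cap l_0| \ge M - 2\sigma - |X \setminus l_0| + 1.
$$
Therefore $M+1 \le |X| + (B+2)\sigma \le (1+\eps)(r-1)$, which contradicts the definition of $M$. This completes the induction.

Thus \eqref{eq:weight} holds for the final set $S$. As $B\sigma \le r$, this set contains at most $2r$ roots. By Lemma \ref{lem:gate}, it contains at most $3(|X| + |Y| + 2r \cdot \omega \cdot 2d) \le 18\, r\omega d$ elements of gates. So $w(S \cap U) \le 19\, r\omega d < \lambda^{T-3}$. It follows that $S$ contains no premise of (F3), whence $S = \cl(X \cup Y) \ne W$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:main}.}
We apply Proposition \ref{prop:compression} with $Q = \lambda^T = O(r\ell^2)$ and $\theta = 2\ell$. All weights are at most $Q$, and Property \ref{it:tame} follows from Lemma \ref{lem:rank}. The gates have at most $3M2^d \le 24\,\omega N$ elements in total, so
$$
	\sum_{u \in U} e^{-\theta w(u)} \le 24\,\omega N e^{-\theta} + N e^{1-\theta} \sum_{t \ge 1} 4^t e^{-\lambda^t} = O(\ell r^2/N).
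$$
This is at most $r \le Q$ when $N/r$ is large, which is Property \ref{it:count}. We obtain a closure operator of rank at least $r$ on
$$
	N + M + O(\theta Q^3/\sigma^2) = N + O(r\ell^7)
$$
elements. By Lemmas \ref{lem:pullback} and \ref{lem:entropy}, its Shannon entropy is at most $1 + (1+\eps)^2(r-1)/N$.

Now let $N = \lfloor (1-\eps)n \rfloor$. If $r/n$ is small enough in terms of $\eps$, this operator has at most $n$ elements and $N \ge (1-2\eps)n$. Lemma \ref{lem:monotone} gives
$$
	\SEm(n,r) \le 1 + \frac{(1+\eps)^2}{1-2\eps} \cdot \frac{r-1}{n}.
$$
As $\eps$ was arbitrarily small, the theorem follows. \hfill$\Box$\medskip

We can now say how many elements are needed to bring the entropy down to a prescribed level near $1$.

\begin{corollary}
The least number of elements of a closure operator of rank $r$ and entropy at most $1+\eta$ is $(1+o(1))(r-1)/\eta$ as $\eta \to 0$, uniformly in $r \ge 2$. In particular, for any fixed $\eta>0$ it is $O(r)$. The same holds for the Shannon entropy.
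\end{corollary}

\begin{proof}
Proposition \ref{prop:lower} shows that more than $(r-1)/\eta$ elements are needed. Conversely, fix $\eps>0$ and let $n = \lceil (1+\eps)(r-1)/\eta \rceil$. Then $r \le 2\eta n$, so Theorem \ref{th:main} applies as soon as $\eta \le \rho_0/2$. The second claim follows because the least number of elements is nonincreasing in $\eta$.
\end{proof}

\section{Closure operators of high rank} \label{sec:high}

In the forest, a set may generate a closure much heavier than itself, which confines that construction to small values of $r/n$. To reach ranks close to $n$, we use operators whose closures add very little.

\begin{theorem} \label{th:high}
For every fixed $\rho<1$, we have $\Hm(n,r) \le \SEm(n,r) = O(\log^4 n)$ for $2 \le r \le \rho n$.
\end{theorem}

We first obtain operators of nearly full rank whose Shannon entropy is a small fraction of their size. We then amplify this gap twice.

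\subsection{A first gap}

\begin{lemma} \label{lem:pentagon}
For every $t \ge 1$ there is a closure operator on some number $m \ge 5^t$ of elements with rank at least $(1 - t(4/5)^t)\,m$ and Shannon entropy at most $e^{-t} m$.
\end{lemma}

\begin{proof}
We start from the lexicographic powers of the pentagon. Their analysis is due to Blasiak, Kleinberg and Lubetzky \cite{BKL11}, and we repeat it in our notation. Let $D_0$ be an isolated vertex. Let the undirected graph $D_t$ consist of five copies $B_1, \dots, B_5$ of $D_{t-1}$, with all edges between $B_i$ and $B_{i+1}$ (indices modulo $5$). Define a closure operator by letting the neighbourhood of each vertex generate that vertex. The vertices added to any set by these rules are pairwise nonadjacent, and $D_t$ has independence number $2^t$. Hence the rank is at least $5^t - 2^t$.

We show by induction that the Shannon entropy is at most $e_t := 5^t - (5/2)^t$, the case $t=0$ being clear. A Shannon function $h$ satisfies $h(B_i) \le 5^{t-1}$ and, by induction, $h(B_i | B_{i-1} \cup B_{i+1}) \le e_{t-1}$. Writing unions by juxtaposition, we have
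\begin{align*}
	h(V) &\le h(B_1B_2B_3B_4) + e_{t-1},\\
	h(V) &\le h(B_2B_3) + 5^{t-1} + 2e_{t-1},\\
	h(B_1B_2B_3B_4) + h(B_2B_3) &\le h(B_1B_2B_3) + h(B_2B_3B_4) \le 4 \cdot 5^{t-1} + 2e_{t-1}.
\end{align*}
Their sum gives $2h(V) \le 5^t + 5e_{t-1} = 2e_t$.

Next, given $\cl_1$ on $V_1$ and $\cl_2$ on $V_2$, of ranks $r_1$ and $r_2$, define an operator on $V_1 \times V_2$ as follows. Put the rules of $\cl_2$ on every fibre $v \times V_2$, and add the rules $X \times V_2 \to \cl_1(X) \times V_2$. Applying \eqref{eq:scaling} to $X \mapsto h(X \times V_2)$ shows that the Shannon entropy is at most $\SE(\cl_1)\,\SE(\cl_2)$.

The rank is at least $r_1r_2$. Indeed, let $|S| < r_1r_2$, and let $X$ index the fibres in which $S$ spans $\cl_2$. Then $|X|<r_1$. Closing $S$ within each fibre and adding $\cl_1(X) \times V_2$ gives a closed set whose full fibres are exactly those indexed by $\cl_1(X) \ne V_1$.

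Combine $t2^t$ copies of the operator of $D_t$ in this way. The ratio of rank to size is at least $(1 - (2/5)^t)^{t2^t} \ge 1 - t(4/5)^t$, and the ratio of Shannon entropy to size is at most $(1-2^{-t})^{t2^t} \le e^{-t}$.
\end{proof}

\begin{definition}
A closure operator is \emph{$\gamma$-sparse} if $|\cl(X)| \le (1+\gamma)|X|$ for all $X$.
\end{definition}

\begin{lemma} \label{lem:sparse}
Let $0<\gamma \le 1$, and let $\cl$ have $m$ elements and rank at least $(1-\gamma/4)m$. Then there is a $\gamma$-sparse closure operator $\cl_0$ on $C$ elements, where $m/2 \le C \le m$, with $\SE(\cl_0) \le \SE(\cl)$.
\end{lemma}

\begin{proof}
Choose $Y$ maximising $|\cl(Y)| - (1+\gamma)|Y|$, and let $F = \cl(Y)$. By maximality, the operator $\cl_0(X) := \cl(X \cup Y) \setminus F$ on $V \setminus F$ is $\gamma$-sparse. The maximum is nonnegative and $Y \cup (V \setminus F)$ spans, so $\gamma|Y| \le |F| - |Y| \le \gamma m/4$. Thus $|F| \le m/2$. Finally, if $h$ is a Shannon function for $\cl_0$, then $X \mapsto h(X \setminus F)$ is one for $\cl$, since $\cl(X) \setminus F \subseteq \cl_0(X \setminus F)$.
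\end{proof}

\subsection{Amplification}

\begin{proposition} \label{prop:amplify}
Let $0<\delta<1/2$ and $\gamma = \delta^2/16$. There is a constant $K$, depending only on $\delta$, with the following property. If $\cl_0$ is a $\gamma$-sparse closure operator on $C \ge 2/\gamma$ elements, then for $2 \le r \le (1-2\delta)n$,
$$
	\SEm(n,r) \le K\, C^2 \log C \cdot \log n \cdot n^{K\, \SE(\cl_0)/C}.
$$
\end{proposition}

\begin{proof}
Let $q = \lfloor \gamma C/2 \rfloor \ge \gamma C/4$ and $J = \lceil \log_2 (4n) \rceil$. We build a set $W$ of graded elements, with distinguished subsets of size $q$ called \emph{paths}. Begin with a single path $\Pi_0$, made of $q$ elements of grade $J$.

For $j = J, \dots, 1$ in turn, attach to each path $\Pi$ of grade $j$ a new complete $C$-ary tree of depth $q$. The vertices of this tree, apart from the root, are new elements of grade $j-1$. Its $C^q$ branches from the root to a leaf, with the root omitted, are paths of grade $j-1$. Call the set of children of a non-leaf a \emph{family}. On every family $\Sigma$ of this tree, put a copy of the rules of $\cl_0$ and the rule $\Sigma \to \Pi$. Finally, add the rule $\Pi_0 \to W$, and call the resulting operator $\cl$.

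We have $|W| \le 5C^{qJ}$. Let $\kappa = \lceil (2/\delta) \log|W| \rceil$, and give each element $u$ of grade $j$ the weight $s(u) = 2^j\kappa$. We first show that
\begin{equation} \label{eq:gain}
	s(Z) \le 4n/\delta \quad \mbox{implies} \quad \cl(Z) \ne W \ \mbox{ and } \ s(\cl(Z) \setminus Z) \le \delta n.
\end{equation}
Apply to $Z$ all rules except $\Pi_0 \to W$, one at a time, and let $F$ be the result. Consider a family $\Sigma$. The elements added by its copy of $\cl_0$ lie in the $\cl_0$-closure of the other elements of $F \cap \Sigma$, so their weight is at most $\gamma\, s(F \cap \Sigma)$. The rule $\Sigma \to \Pi$ applies only if $\Sigma \subseteq F$, and it adds weight at most $(2q/C)\, s(\Sigma) \le \gamma\, s(\Sigma)$. Families are disjoint, so $s(F \setminus Z) \le 2\gamma\, s(F)$, and hence $s(F \setminus Z) \le 4\gamma\, s(Z) \le \delta n$. Moreover, $s(F) < 8n/\delta \le s(\Pi_0)$, so the remaining rule does not apply. This proves \eqref{eq:gain}.

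Let $|V| = n$, and let $\phi(u)$ be the set of outcomes of $s(u)$ uniform draws from $V$, all draws being independent. If $|S| \le (1-\delta)n$, then $\phi(Z) \subseteq S$ has probability at most $e^{-\delta s(Z)}$. The sum of these probabilities, over all such $S$ and all $Z$ with $s(Z) > 4n/\delta$, is at most
$$
	2^n e^{-2n} \prod_{u \in W} \left( 1 + e^{-\delta s(u)/2} \right) \le 2^n e^{1-2n} < 1.
$$
We may therefore fix $\phi$ such that
\begin{equation} \label{eq:cover}
	|\phi(Z)| \le (1-\delta)n \quad \mbox{implies} \quad s(Z) \le 4n/\delta.
\end{equation}

Suppose that a set $X$ of size at most $(1-2\delta)n$ spans $\cl^\phi$, and apply Lemma \ref{lem:greedy} with $Z_0 = \emptyset$. If $i<m$ and $s(Z_i) \le 4n/\delta$, then $|\phi(Z_{i+1})| \le |X| + \delta n$ by \eqref{eq:gain}, and so $s(Z_{i+1}) \le 4n/\delta$ by \eqref{eq:cover}. By induction $s(Z_m) \le 4n/\delta$, and then \eqref{eq:gain} contradicts $\cl(Z_m) = W$. Thus $\cl^\phi$ has rank greater than $(1-2\delta)n$.

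It remains to bound its Shannon entropy. Let $g$ be as in Lemma \ref{lem:pullback}, and let $\mu_j$ be the maximum of $g$ over the paths of grade $j$. Then $\mu_0 \le q\kappa$ and $g(W) = \mu_J$. Given a path $\Pi$ of grade $j \ge 1$, walk down its tree from the root. At each step, move to a child $u$ maximising $g(u|R)$, where $R$ is the set of elements already visited. These $q$ maxima add up to the value of $g$ on a path of grade $j-1$, so one of them is at most $\mu_{j-1}/q$. At that step, let $\Sigma$ be the family from which $u$ is chosen. Applying \eqref{eq:scaling} to the restriction of $g(\cdot|R)$ to $\Sigma$, we get
$$
	g(\Pi) \le g(\Sigma) \le g(R) + g(\Sigma|R) \le \left( 1 + \frac{\SE(\cl_0)}{q} \right) \mu_{j-1}.
$$
Hence $\SE(\cl^\phi) \le q\kappa \exp(J\,\SE(\cl_0)/q)$. Since $\gamma C/4 \le q \le C$, $J = O(\log n)$ and $\kappa = O(\delta^{-1} qJ \log C)$, the result follows from Lemma \ref{lem:monotone}.
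\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:high}.}
Write $\rho = 1-2\delta$, and let $\gamma$ and $K$ be as in Proposition \ref{prop:amplify}. Lemmas \ref{lem:pentagon} and \ref{lem:sparse}, with $t$ large, provide a fixed $\gamma$-sparse operator $\cl_0$ on $C \ge 2/\gamma$ elements with $K\,\SE(\cl_0)/C \le 1/6$. The proposition then gives
\begin{equation} \label{eq:power}
	\SEm(n,r) = O(n^{1/5}) \qquad \mbox{for } 2 \le r \le \rho n.
\end{equation}
This holds for every fixed $\rho<1$.

Now let $n$ be large and $m = \lceil (\log n)^{5/4} \rceil$. By \eqref{eq:power}, with $1-\gamma/8$ in place of $\rho$, there is an operator on $m$ elements with rank at least $(1-\gamma/4)m$ and Shannon entropy $O(m^{1/5})$. Lemma \ref{lem:sparse} turns it into a $\gamma$-sparse operator $\cl_0$ with $m/2 \le C \le m$ and $\SE(\cl_0)/C = O(1/\log n)$. A second application of Proposition \ref{prop:amplify} yields
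$$
	\SEm(n,r) = O\left( (\log n)^{7/2} \log\log n \right) = O(\log^4 n).
$$
\hfill$\Box$\medskip

For $r = \lfloor \rho n \rfloor$, the lower bound of Proposition \ref{prop:lower} tends to $1/(1-\rho)$. Theorem \ref{th:main} shows that the minimum entropy stays bounded as $n$ grows when $\rho$ is small enough. Whether it does so for every $\rho<1$ remains open.

\begin{thebibliography}{10}

\bibitem{ANS16}
M.~Abo~Khamis, H.~Q. Ngo, and D.~Suciu, ``Computing join queries with functional dependencies,'' in \emph{Proc. ACM PODS}, 2016. arXiv:1604.00111.

\bibitem{BKL11}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011. arXiv:1108.2489.

\bibitem{Csi97}
L.~Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology}, vol.~10, pp. 223--231, 1997.

\bibitem{Fra86}
P.~Frankl, ``All rationals occur as exponents,'' \emph{J. Combin. Theory Ser. A}, vol.~42, pp. 200--206, 1986.

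\bibitem{Gad13}
M.~Gadouleau, ``Closure solvability for network coding and secret sharing,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013. arXiv:1209.6558.

\bibitem{Gad14}
M.~Gadouleau, ``Entropy of closure operators,'' arXiv:1307.6059, 2013.

\bibitem{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, pp. 439--561, 2006.

\bibitem{KS64}
W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~10, pp. 363--377, 1964.

\bibitem{KT26}
A.~Kupavskii and N.~Terekhov, ``Almost entropic matroids and $(k,L)$-systems,'' arXiv:2610.27892, 2026.

\bibitem{Sey95}
P.~D. Seymour, ``Packing directed circuits fractionally,'' \emph{Combinatorica}, vol.~15, pp. 281--288, 1995.

\end{thebibliography}

\end{document}
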